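\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\LR}{\mathsf{L}}
\newcommand{\prem}{\mathsf{r}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Cheaper Than Detection: The Minimax Cost of Protecting\\
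Prediction Sets Against Traffic Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set that is protected against unknown changes in group proportions
pays for that protection even when traffic does not change. We call its excess
size in that case the premium, and we determine the minimax premium. With $G$
groups, $m$ unlabeled records from each population, and $n\le m$ source labels,
it has order $n^{-1/2}+\rho/\log^{1/4}(e/\rho)$, where
$\rho=\min\{1,G^{1/2}\min(G,m)^{1/4}/m\}$. Under training-conditional coverage
the logarithm disappears. For $n=m$, protection is therefore free up to constants
exactly when $G=O(m^{2/3}\log^{1/3}m)$, and its cost vanishes exactly when
$G=o(m^{3/2})$. We also locate the limits of the design behind confidence-set
weighted conformal prediction (CS-WCP). For $G\le m=n$, the best method built on
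simultaneous groupwise intervals pays $\min\{1,\sqrt{G\log G/m}\}$, and the best
method built on any confidence set computed from the unlabeled samples pays
$G^{1/4}/\sqrt m$. The latter is the order of the smallest detectable shift.
Protecting against a shift can thus be polynomially cheaper than detecting it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An operator who deploys an LLM judge does not know in advance whether its traffic
will move. Suppose that requests are sorted by task, generator, and response
policy, and that the prediction sets must keep their coverage under any change in
the proportions of these groups. If the proportions then stay where they were,
every label added as a precaution was unnecessary. A finer partition guards
against more changes, but it leaves fewer records per group with which to rule
them out.

\citet{shihab2026} obtain such protection with CS-WCP. Their method places
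simultaneous intervals around all group masses and takes a union of weighted
conformal sets over the ratios that the intervals allow. They prove a coverage
bound but no size bound. With three groups, their experiments already raise the
mean binary set size from $1.65$ to $1.74$ on a tier where unweighted conformal
prediction exceeds the nominal coverage on average. Such a cost could come from
the rectangular shape of the confidence set, from using a confidence set at all,
or from the problem itself.

We measure these three costs separately. Coverage is required under every
reweighting of the groups, and size is compared with an oracle when no shift
occurs. Each cost has its own sharp rate (Table~\ref{tab:rates}). With $m$ records
in each sample and $m^{2/3}$ groups, the best rectangle pays
$m^{-1/6}\sqrt{\log m}$, the best confidence set pays $m^{-1/3}$, and the best
valid method pays $m^{-1/2}$. The last rate is unavoidable even for a method that
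offers no protection.

\begin{table}[t]
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Methods & Premium for $G\le m$ & Order $m^{-1/2}$ iff & Vanishes iff\\
\midrule
Groupwise intervals & $\min\{1,\sqrt{G\log G/m}\}$ & $G=O(1)$ & $G=o(m/\log m)$\\
Any confidence set & $G^{1/4}/\sqrt m$ & $G=O(1)$ & $G=o(m^{3/2})$\\
Any tail-valid method & $m^{-1/2}+G^{3/4}/m$ & $G=O(m^{2/3})$ & $G=o(m^{3/2})$\\
Any valid method & $m^{-1/2}+G^{3/4}/(m\log^{1/4}m)$ &
$G=O(m^{2/3}\log^{1/3}m)$ & $G=o(m^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Minimax premiums for $n=m$, with matching upper and lower bounds up to
constants. The first class contains CS-WCP. Section~\ref{sec:setting} defines the
classes.}
\label{tab:rates}
\end{table}

The gain has a simple origin. A confidence set must account for shifts in every
direction, whereas a prediction set is harmed only by a shift toward its own
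errors. In frequent groups that one direction can be estimated at the parametric
rate. Only rare groups need to be tested, and the groups observed exactly twice
suffice for the test.

We prove three main results. Theorem~\ref{thm:main} gives the minimax premium
under marginal and under training-conditional coverage. Theorem~\ref{thm:sets}
gives it for confidence-set methods and for their rectangular subclass.
Corollary~\ref{cor:coarse} extends the upper bound to traffic that does shift on
a fixed coarse partition. These results concern rates, and we make no empirical
claim.

\section{Related Work}
\label{sec:related}

\subsection{Conformal prediction with estimated weights}

Weighted conformal prediction (WCP) is valid when the density ratio is known
\citep{tibshirani2019}. The general guarantee for estimated weights loses their
$L_1$ error \citep{lei2021}, which is of order $\sqrt{G/m}$ for empirical weights
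on $G\le m$ equally likely groups. Interval-valued weights are used by
\citet{park2022}, \citet{si2024}, and \citet{shihab2026}. Group-weighted conformal
prediction has a much smaller coverage loss than the $L_1$ bound suggests
\citep{bhattacharyya2024}. However, it assigns an infinite score to groups absent
from calibration, so it returns the full set on uniform traffic when $G\gg n$.
The lower bounds of \citet{pournaderi2026} and \citet{isaev2026} concern
calibration with a known ratio.

For the related problem of estimating a mean adjusted for a covariate with $G$
values, \citet{zeng2024} show that plug-in estimators have error
$O(m^{-1/2}+G/m)$ and that uniform consistency requires $G=o(m\log m)$. Our rates
are smaller, and our range of $G$ is polynomially larger. This is possible because
we require coverage at every shift but measure size in the absence of shift.

\subsection{Distribution testing and honest inference}

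Minimizing size at favored laws subject to coverage at all laws goes back to
\citet{pratt1961}. See \citet{baraud2004} for confidence balls and
\citet{hoff2023} for prediction. \citet{gupta2019} shows in robust optimization
that confidence regions can be larger than the downstream decision requires.

The closest work in technique is that of \citet{lee2021}. They use a closeness
statistic to build distribution-free intervals for a regression function on $G$
points, with optimal length $G^{1/4}/\sqrt n$. Our upper bound for confidence-set
methods follows their approach. Testing $p=q$ from $m$ draws of each requires
total variation separation of order $G^{1/4}m^{-1/2}+G^{1/2}m^{-3/4}$
\citep{chan2014}. For $G\ge m$ our $\rho$ is this radius, capped at one, so the
threshold $m^{3/2}$ is the one familiar from testing. The new phenomena are the
faster rate for $G<m$, the exact logarithmic factor, and the separations between
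classes of methods.

We borrow several tools. The statistic $J$ below is a variant of those of
\citet{acharya2012} and \citet{chan2014}, and its use as a second-order bias
correction is in the spirit of \citet{robins2008}. Hiding light groups among
heavier ones is the standard obstruction to closeness testing
\citep{batu2013,valiant2011,diakonikolas2016}. Paired perturbations come from
\citet{paninski2008}, and products of fair bets are standard in testing by betting
\citep{shafer2021}.

\section{Setting and Assumptions}
\label{sec:setting}

Fix a finite label set $\calY$ with $|\calY|\ge2$, a score
$S:\calX\times\calY\to\mathbb R$, and a partition $A:\calX\to[G]$. A source law
$P$ and a target law $Q$ have group masses $p_g$ and $q_g$, and we always assume
that $q_g=0$ when $p_g=0$. Put $\widetilde Q=\sum_gq_gP(\cdot\mid A=g)$. We call
$(P,Q)$ a \emph{mixture pair} if $Q=\widetilde Q$. For other targets we use the
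penalties of \citet{shihab2026},
\[
\tau_A=\TV(Q_X,\widetilde Q_X),\qquad
\kappa=\E_{Q_X}\TV(Q_{Y\mid X},P_{Y\mid X}).
\]
The triangle inequality gives $\TV(Q,\widetilde Q)\le\tau_A+\kappa$.

\begin{assumption}[Samples and parameters]
\label{ass:samples}
There are three independent i.i.d.\ samples: $n$ labeled calibration records from
$P$, and two ratio samples of $m$ inputs each, from $P_X$ and from $Q_X$. We have
$2\le n\le m$ and $G\ge2$. The levels $\alpha\in(0,1/8]$ and $\delta\in(0,1/2]$
are fixed.
\end{assumption}

A \emph{rule} is a function $f:\calX\times\calY\to[0,1]$. It represents a random
set that contains $y$ at input $x$ with probability $f(x,y)$. Write
\[
\err_Q(f)=\E_Q[1-f(X,Y)],\qquad \size_Q(f)=\E_Q\sum_yf(X,y).
\]
The oracle size $V(Q)$ is the infimum of $\size_Q(f)$ subject to
$\err_Q(f)\le\alpha$, over all mixtures $f$ of the threshold rules
$\ind\{S\le t\}$ with $t\in[-\infty,\infty]$.

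A \emph{method} maps the samples and an independent random seed to an arbitrary
rule $\hat f$. Its \emph{premium} is
\begin{equation}
\sup_P\bigl\{\E\size_P(\hat f)-V(P)\bigr\},
\qquad\text{with all samples drawn under }Q=P.
\label{eq:premium}
\end{equation}
Let $D$ denote the two ratio samples together with the seed. We consider four
classes of methods. Each condition must hold for every mixture pair.
\begin{enumerate}
\item A method is \emph{valid} if $\E\err_Q(\hat f)\le\alpha$.
\item A valid method is \emph{tail-valid} if also
$\Prob\{\err_Q(\hat f)\le\alpha\}\ge1-\delta$.
\item A valid method is a \emph{confidence-set method} if some set
$\calC=\calC(D)$ of pairs of mass vectors satisfies
\begin{equation}
\Prob\{(p,q)\in\calC\}\ge1-\delta,\qquad
\E[\err_Q(\hat f)\mid D]\le\alpha\ \text{ whenever }(p,q)\in\calC.
\label{eq:csmethod}
\end{equation}
\item It is a \emph{box method} if, in addition,
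$\calC=\{(p,q):(p_g,q_g)\in\calC_g\text{ for all }g\}$ for some planar sets
$\calC_g$, each of which may depend on all of $D$.
\end{enumerate}
Any union of level-$\alpha$ WCP sets over a confidence set for the ratios
satisfies \eqref{eq:csmethod}, because it contains the WCP set with the true
ratio whenever that ratio is covered. In particular, CS-WCP with confidence budget
$\delta_w<\alpha$ and nominal level $\alpha-\delta_w$ is a box method with
$\delta=\delta_w$.

Let $\Risk_{\rm all}$, $\Risk_{\rm tail}$, $\Risk_{\rm set}$, and
$\Risk_{\rm box}$ be the infimum of the premium over each class, in the worst case
over $(\calX,S,A)$. Define
\begin{equation}
H=\min(G,m),\qquad
\rho=\min\Bigl\{1,\frac{G^{1/2}H^{1/4}}{m}\Bigr\},\qquad L=\log(e/\rho).
\label{eq:rho}
\end{equation}
Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$, $\delta$, and
$|\calY|$. Those in the lower bounds depend only on $\alpha$.

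\section{The Minimax Premium}
\label{sec:results}

\subsection{All valid methods}

\begin{theorem}[Minimax premium]
\label{thm:main}
Under Assumption~\ref{ass:samples},
\begin{equation}
\Risk_{\rm all}\asymp\frac1{\sqrt n}+\frac{\rho}{L^{1/4}},\qquad
\Risk_{\rm tail}\asymp\frac1{\sqrt n}+\rho.
\label{eq:main}
\end{equation}
The methods attaining the upper bounds have coverage at least
$1-\alpha-\tau_A-\kappa$ for every target. The lower bounds hold even if coverage
is required only for mixture pairs with $q_g\le3p_g$ for all $g$. The term
$n^{-1/2}$ is necessary even if it is required only for $Q=P$.
\end{theorem}

The first term is the cost of calibration and the second is the cost of
protection. The upper bound allows unbounded ratios, so knowing that every ratio
is at most three would improve only the constant. Requiring coverage for most
datasets, in addition to coverage on average, multiplies the cost of protection by
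exactly the order $L^{1/4}$.

\subsection{Methods built on a confidence set}

\begin{theorem}[Confidence sets and boxes]
\label{thm:sets}
Under Assumption~\ref{ass:samples},
\begin{align}
\Risk_{\rm box}&\asymp\frac1{\sqrt n}+\min\Bigl\{1,\sqrt{\frac{G\log G}{m}}\Bigr\},
\label{eq:box}\\
\Risk_{\rm set}&\asymp\frac1{\sqrt n}+\frac{G^{1/4}}{\sqrt m}
\qquad\text{if }G\le m.
\label{eq:set}
\end{align}
If $G>m$, then $\Risk_{\rm all}\le\Risk_{\rm set}\lesssim n^{-1/2}+\rho$.
\end{theorem}

Equation~\eqref{eq:box} limits every refinement of CS-WCP that keeps simultaneous
groupwise intervals. Sharper intervals, a different allocation of the budget, and
the constraint that masses sum to one cannot remove even the factor $\log G$.
Changing the shape of the set gives a polynomial gain, which stops at the
detection radius in \eqref{eq:set}. Giving up the confidence set gives a second
polynomial gain. By Theorem~\ref{thm:main}, this second gain is compatible with
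tail protection.

\subsection{Shifts on a coarse partition}

The favored case need not be the absence of all shift. Let $A_0$ be a coarse
partition whose cells are unions of cells of $A$.

\begin{corollary}[Coarse efficiency with fine protection]
\label{cor:coarse}
Fix $\gamma\in(0,1]$. There is a method with coverage at least
$1-\alpha-\tau_A-\kappa$ for every target such that
\[
\E\size_Q(\hat f)\le V(Q)+C\bigl(n^{-1/2}+\rho L^{-1/4}\bigr)
\]
whenever $(P,Q)$ is a mixture pair for $A_0$ and every cell of $A_0$ has source
mass at least $\gamma$. Here $C$ depends only on $\alpha$, $\gamma$, and
$|\calY|$.
\end{corollary}

For example, take three coarse groups, as in the experiments of
\citet{shihab2026}, and let $n=m$. The excess size can be kept at $O(m^{-1/2})$
under all shifts among those groups. At the same time, the partition penalty can
be replaced by that of any fixed refinement with $m^{2/3}\log^{1/3}m$ cells.

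\section{An Optimal Method}
\label{sec:method}

The method fits a rule $f_0$ to the source and returns
\begin{equation}
\hat f=\pi+(1-\pi)f_0.
\label{eq:output}
\end{equation}
It therefore abstains, by reporting all of $\calY$, with a data-dependent
probability $\pi$. The rule $f_0$ minimizes empirical size over threshold mixtures
with empirical error at most $\alpha$, using the first $\lfloor n/2\rfloor$
calibration records. This is a finite linear program. Let $I$ index the remaining
calibration records.

\subsection{Separating frequent and rare groups}

Draw two independent $\operatorname{Poisson}(m/2)$ variables and keep that many
records from the respective ratio samples. If either variable exceeds $m$, return
$\hat f\equiv1$. Let $N_g$ and $M_g$ be the retained source and target counts, and
put $K_g=N_g+M_g$. Define
\begin{equation}
w_g=1+2\,\frac{M_g-N_g}{K_g},\qquad
J_g=\frac{(M_g-N_g)^2-K_g}{K_g-1},\qquad
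T_g=\tfrac12J_g\ind\{K_g=2\},
\label{eq:stats}
\end{equation}
with $w_g=1$ if $K_g=0$ and $J_g=0$ if $K_g\le1$. For a group seen exactly twice,
$T_g$ is $+1$ if both records come from one sample and $-1$ otherwise. Put
$J=\sum_gJ_g$, $T=\sum_gT_g$, and
\begin{equation}
Z=\frac1{|I|}\sum_{i\in I}w_{A(X_i)}\{1-f_0(X_i,Y_i)\}+\frac{2J}{m}-\alpha.
\label{eq:Z}
\end{equation}

\begin{proposition}[Error decomposition]
\label{prop:decomp}
Let $(P,Q)$ be a mixture pair, condition on $f_0$, and let the $N_g$ and $M_g$ be
independent Poisson variables with means $mp_g/2$ and $mq_g/2$. Then
$\E T_g\ge0$ and $\sum_g\E T_g^2\le H$. With $\Delta=\E T$,
\begin{align}
\err_Q(f_0)-\alpha&\le\E Z+\frac{3\sqrt{G\Delta}}{m},&
\Var Z&\le\frac{256}{n},\label{eq:decomp}\\
\TV(p,q)&\le\frac{\sqrt{(G+m)\,\E J}}{m},&
\Var J&\le4H+8\,\E J.\label{eq:J}
\end{align}
If $Q=P$, then $\E Z=\err_P(f_0)-\alpha$ and $\E J=\E T_g=0$.
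\end{proposition}

The weight $w_g$ is a bounded first-order approximation to $q_g/p_g$, and $J$ pays
for the second-order remainder. The variance bound for $Z$ involves neither $G$
nor the size of the shift. What is left comes from groups that may go unobserved,
and $\Delta$ controls it.

\subsection{Betting on groups seen twice}

Let $[z]_0^{1-\alpha}$ denote $z$ clipped to $[0,1-\alpha]$. Set
\[
b=\frac14\sqrt{\frac{\min(L,H)}{H}},\qquad s=\frac{7}{\alpha m}\sqrt{\frac Gb},
\]
and use $\pi=\max(\pi_1,\pi_2)$ in \eqref{eq:output}, where
\begin{equation}
\pi_1=\Bigl[\frac{2Z}{\alpha}\Bigr]_0^{1-\alpha}+\frac{32}{\alpha\sqrt n},\qquad
\pi_2=\min\Bigl\{1,\ s\prod_g(1+bT_g)\Bigr\}.
\label{eq:pis}
\end{equation}
The method returns $\hat f\equiv1$ instead unless the deterministic conditions
\begin{equation}
32/\sqrt n\le\alpha^2,\qquad \log(1/s)\ge\max\{L/2,\,32/\alpha\}
\label{eq:regime}
\end{equation}
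both hold. The first of them ensures that $\pi_1\le1$.

\begin{proposition}[Capped bet]
\label{prop:bet}
Let $T_g\in[-1,1]$ be independent, with $\E T_g\ge0$ and
$\sum_g\E T_g^2\le H$, and put $\Delta=\sum_g\E T_g$. If $0<b\le1/2$ and
$\log(1/s)\ge\max\{8b^2H,32/\alpha\}$, then
\[
\E\min\Bigl\{1,\ s\prod_g(1+bT_g)\Bigr\}\ge(1-\alpha)\min\{1,s\sqrt{b\Delta}\}.
\]
\end{proposition}

Without shift the product has mean one, so $\E\pi_2\le s$ for every bet size $b$.
A test with constant error would take $b$ of order $H^{-1/2}$. Marginal coverage
needs only the expectation of the capped product to be large, and this allows a
bet that is larger by a factor $\sqrt L$. Since $s$ is proportional to $b^{-1/2}$,
the saving is $L^{1/4}$.

\section*{Limitations}

The constants are not optimized. At the sample sizes used by \citet{shihab2026},
condition~\eqref{eq:regime} fails and our method returns the full set. The size
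guarantees apply without shift, or under the coarse shifts of
Corollary~\ref{cor:coarse}. Under other shifts the method keeps its coverage
guarantee but may abstain far more than an oracle. We treat equal ratio samples,
$n\le m$, and $\alpha\le1/8$. The lower bounds are worst-case over the source law,
and those in Theorem~\ref{thm:sets} do not apply to confidence sets built with
calibration labels. For $G>m$, we determine $\Risk_{\rm set}$ only up to the factor
$L^{1/4}$.

\section*{Ethical Considerations}

The guarantees average over traffic and do not promise coverage within a
particular group. The abstention step is random, so two identical requests can
receive different sets. Both facts matter when groups describe people.

\begin{thebibliography}{99}
\small
\bibitem[Acharya et~al.(2012)]{acharya2012}
J.~Acharya, H.~Das, A.~Jafarpour, A.~Orlitsky, S.~Pan, and A.~T. Suresh. 2012.
Competitive classification and closeness testing. In \emph{COLT}.

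\bibitem[Baraud(2004)]{baraud2004}
Y.~Baraud. 2004. Confidence balls in Gaussian regression.
\emph{Annals of Statistics}, 32.

\bibitem[Batu et~al.(2013)]{batu2013}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. 2013.
Testing closeness of discrete distributions. \emph{Journal of the ACM}, 60.

\bibitem[Bhattacharyya and Barber(2024)]{bhattacharyya2024}
A.~Bhattacharyya and R.~F. Barber. 2024. Group-weighted conformal prediction.
arXiv:2401.17452.

\bibitem[Chan et~al.(2014)]{chan2014}
S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. 2014.
Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}.

\bibitem[Diakonikolas and Kane(2016)]{diakonikolas2016}
I.~Diakonikolas and D.~M. Kane. 2016.
A new approach for testing properties of discrete distributions. In \emph{FOCS}.

\bibitem[Gupta(2019)]{gupta2019}
V.~Gupta. 2019. Near-optimal Bayesian ambiguity sets for distributionally robust
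optimization. \emph{Management Science}, 65.

\bibitem[Hoff(2023)]{hoff2023}
P.~Hoff. 2023. Bayes-optimal prediction with frequentist coverage control.
\emph{Bernoulli}, 29.

\bibitem[Isaev et~al.(2026)]{isaev2026}
R.~Isaev, A.~Conrad, D.~Belomestny, E.~Moulines, and S.~Samsonov. 2026.
Conformalized quantile regression and minimax limits of fixed-score calibration
under known covariate shift. arXiv:2609.24929.

\bibitem[Last and Penrose(2017)]{last2017}
G.~Last and M.~Penrose. 2017. \emph{Lectures on the Poisson Process}.
Cambridge University Press.

\bibitem[Lee and Barber(2021)]{lee2021}
Y.~Lee and R.~F. Barber. 2021. Distribution-free inference for regression:
discrete, continuous, and in between. In \emph{NeurIPS}.

\bibitem[Lei and Cand\`es(2021)]{lei2021}
L.~Lei and E.~J. Cand\`es. 2021. Conformal inference of counterfactuals and
individual treatment effects. \emph{Journal of the Royal Statistical Society B}, 83.

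\bibitem[Paninski(2008)]{paninski2008}
L.~Paninski. 2008. A coincidence-based test for uniformity given very sparsely
sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54.

\bibitem[Park et~al.(2022)]{park2022}
S.~Park, E.~Dobriban, I.~Lee, and O.~Bastani. 2022.
PAC prediction sets under covariate shift. In \emph{ICLR}.

\bibitem[Pournaderi(2026)]{pournaderi2026}
M.~Pournaderi. 2026. Sharp training-conditional coverage for conformal prediction
under covariate shift. arXiv:2609.33456.

\bibitem[Pratt(1961)]{pratt1961}
J.~W. Pratt. 1961. Length of confidence intervals.
\emph{Journal of the American Statistical Association}, 56.

\bibitem[Robins et~al.(2008)]{robins2008}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. 2008. Higher order influence
functions and minimax estimation of nonlinear functionals. In \emph{Probability
and Statistics: Essays in Honor of David A. Freedman}.

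\bibitem[Shafer(2021)]{shafer2021}
G.~Shafer. 2021. Testing by betting: a strategy for statistical and scientific
communication. \emph{Journal of the Royal Statistical Society A}, 184.

\bibitem[Shihab and Afrin(2026)]{shihab2026}
I.~F. Shihab and F.~Afrin. 2026. CS-WCP: Robust conformal sets for LLM-judge
traffic shifts with uncertain group proportions. arXiv preprint, September 2026.

\bibitem[Si et~al.(2024)]{si2024}
W.~Si, S.~Park, I.~Lee, E.~Dobriban, and O.~Bastani. 2024.
PAC prediction sets under label shift. In \emph{ICLR}.

\bibitem[Tibshirani et~al.(2019)]{tibshirani2019}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. 2019.
Conformal prediction under covariate shift. In \emph{NeurIPS}.

\bibitem[Valiant(2011)]{valiant2011}
P.~Valiant. 2011. Testing symmetric properties of distributions.
\emph{SIAM Journal on Computing}, 40.
\end{thebibliography}

\appendix

\section{Proofs}
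\label{app:proofs}

The proofs of Propositions~\ref{prop:decomp} and~\ref{prop:bet} come last and use
no other result of this paper.

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}
\label{app:upper}

Since $\rho\ge1/m$, we have $L\le1+\log m\le m$. Thus $H<L$ forces $H=G<m$ and
$\rho=G^{3/4}/m$, so
\begin{equation}
H<L\quad\Longrightarrow\quad
\rho L^{-1/4}\le\rho H^{-1/4}=\sqrt G/m\le n^{-1/2}.
\label{eq:smallH}
\end{equation}
If $\rho<1$, then $s=14\rho/\{\alpha\min(L,H)^{1/4}\}$. Hence $s\le14\rho/\alpha$
and $s\lesssim n^{-1/2}+\rho L^{-1/4}$. Condition~\eqref{eq:regime} therefore holds
once $n^{-1/2}+\rho$ is below a constant. When it fails, both rates in
\eqref{eq:main} are bounded below by a constant, and $\hat f\equiv1$ attains them.
Assume \eqref{eq:regime} from now on.

We analyze the version of the method that has unlimited ratio samples, so that its
counts are independent Poisson variables. The actual method differs only by
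returning $\hat f\equiv1$ on an event of probability at most $4/m$, by Chebyshev's
inequality. This cannot increase the error, and it adds at most $4|\calY|/m$ to the
premium.

\paragraph{The base rule.}
Let $\zeta$ and $\zeta'$ be the largest deviations, over threshold rules, of the
empirical error and size from their values under $P$. The
Dvoretzky--Kiefer--Wolfowitz inequality, applied to $S(X,Y)$ and to each $S(X,y)$,
gives $\E\zeta\le3/\sqrt n$ and $\E\zeta'\le3|\calY|/\sqrt n$. A threshold mixture
with $\err_P\le\alpha$ becomes empirically feasible when it is mixed with the full
set with weight $\zeta/(\alpha+\zeta)$. Therefore
\begin{equation}
\err_P(f_0)\le\alpha+\zeta,\qquad
\size_P(f_0)\le V(P)+|\calY|\zeta/\alpha+2\zeta'.
\label{eq:base}
\end{equation}
It follows that a method of the form \eqref{eq:output} has premium
$\lesssim n^{-1/2}+\sup_P\E\pi$, where the expectation is taken under $Q=P$.

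\paragraph{Validity.}
Fix a mixture pair and condition on $f_0$. Put $R=\err_Q(f_0)$, $x_1=\E Z$, and
$x_2=3\sqrt{G\Delta}/m$. Clipping is $1$-Lipschitz and $\E|Z-x_1|\le16/\sqrt n$, so
$\E\pi_1\ge\min\{1-\alpha,2x_1/\alpha\}$. Proposition~\ref{prop:bet} applies because
$8b^2H\le L/2$. Since $7(1-\alpha)\ge6$, it gives
$\E\pi_2\ge\min\{1-\alpha,2x_2/\alpha\}$.

The expected error of $\hat f$ is $R(1-\E\pi)$, which is at most $\alpha$ if
$R\le\alpha$. If $R>\alpha$, then \eqref{eq:decomp} gives
$R-\alpha\le2\max(x_1,x_2)$, and
\[
\E\pi\ge\min\Bigl\{1-\alpha,\frac{R-\alpha}{\alpha}\Bigr\}\ge1-\frac\alpha R.
\]
So the expected error is again at most $\alpha$.

\paragraph{Premium.}
If $Q=P$, Proposition~\ref{prop:decomp} and \eqref{eq:base} give
$\E Z_+\le19/\sqrt n$. The product in \eqref{eq:pis} has mean one. Thus
$\E\pi\lesssim n^{-1/2}+s$, which proves the first upper bound.

\paragraph{Tail validity.}
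Define
\[
\hat x=Z_++16\sqrt{\frac{2}{\delta n}}
+\frac3m\sqrt{G\bigl(T_++\sqrt{2H/\delta}\bigr)}.
\]
Apply Chebyshev's inequality to $Z$ and to $T$ in \eqref{eq:decomp}, using
$\Var T\le H$. With probability at least $1-\delta$ we obtain
$\err_Q(f_0)\le\alpha+\hat x$. Now use
\begin{equation}
\pi=\max(\pi_1,\pi_2,\pi_3),\qquad \pi_3=\min\{1,\hat x/\alpha\}.
\label{eq:pi3}
\end{equation}
The method remains valid. It is tail-valid because
$(1-\pi_3)(\alpha+\hat x)\le\alpha$. If $Q=P$, then $\E T_+\le\sqrt H$, and Jensen's
inequality gives $\E\hat x\lesssim n^{-1/2}+\rho$.

\paragraph{Other targets.}
Both methods use the target sample only through its group labels. The law of
$\hat f$ is therefore the same under $Q$ and $\widetilde Q$. Hence
$\E\err_Q(\hat f)\le\alpha+\TV(Q,\widetilde Q)\le\alpha+\tau_A+\kappa$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}
\label{app:lower}

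We use the labels $0$ and $1$. Any further labels receive probability zero and
score $4$. Deleting them from a rule preserves its error and cannot increase its
size, so we ignore them. Let
$\calX=\{x_1,\dots,x_{G-1},z_1,z_2\}$, with $A(x_g)=g$ and $A(z_1)=A(z_2)=G$. Set
\[
S(\cdot,0)=0,\qquad S(z_1,1)=1,\qquad S(z_2,1)=2,\qquad S(x_g,1)=3.
\]
Call a law $P$ \emph{standard} if $P(X=z_2\mid A=G)=4\alpha$ and
\[
P(Y=1\mid z_1)=\tfrac12,\qquad P(Y=1\mid z_2)=\tfrac14,\qquad
\mu_g:=P(Y=1\mid x_g)\le2\alpha.
\]
For such a law define
\[
\eta(P)=\sum_{g<G}p_g(\mu_g-\alpha),\qquad
u_P(f)=\sum_{x\ne z_1}P_X(x)f(x,1).
\]
The rule $f_*=\ind\{S\le1\}$ has error $\alpha+\eta(P)$, and $u_P(f)$ is the mass
of the labels that $f$ adds to it.

\begin{lemma}
\label{lem:gadget}
If $P$ is standard and $\err_P(f)\le\alpha$, then $u_P(f)\ge4\eta(P)$. If also
$0\le4\eta(P)\le P_X(z_2)$, then
\[
u_P(f)\le2\{\size_P(f)-V(P)\}+4\eta(P).
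\]
\end{lemma}

\begin{proof}
Write $u$ and $\eta$ for short. Let $v=\sum_{x,y}P_X(x)f_*(x,y)\{1-f(x,y)\}$ be the
mass of the labels that $f$ removes from $f_*$. Added labels have conditional
probability at most $1/4$, and removed labels have conditional probability at least
$1/2$. Thus $\alpha\ge\err_P(f)\ge\alpha+\eta-u/4+v/2$, so $0\le v\le u/2-2\eta$.
This proves the first claim. It also gives
\[
\size_P(f)=\size_P(f_*)+u-v\ge\size_P(f_*)+u/2+2\eta.
\]
Under the extra condition, mixing the thresholds $1$ and $2$ shows that
$V(P)\le\size_P(f_*)+4\eta$. The second claim follows.
\end{proof}

Fix a valid method with premium $\prem$. Error, size, and $u_P$ are affine in the
rule, so the lemma applies to the averaged rule $\E\hat f$. In particular,
\begin{equation}
0\le\E u_P(\hat f)\le2\prem\qquad\text{if $Q=P$ is standard and }\eta(P)=0.
\label{eq:nullcost}
\end{equation}

\paragraph{Step 1: the calibration term.}
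Let $\eps=1/(2\sqrt n)$. For $j=0,1,2$, let $P_j$ be the standard law with
$p_1=p_G=1/2$ and $\mu_1=\alpha(1+j\eps)$. Then $\eta(P_j)=j\eta_1$, where
$\eta_1=\alpha\eps/2$, and $4\eta(P_j)\le2\alpha=P_{j,X}(z_2)$. The three laws have
the same input marginal. Let $U_j=\E u_{P_j}(\hat f)$ under $Q=P=P_j$.
Lemma~\ref{lem:gadget} gives
\[
U_0\le2\prem,\qquad U_1\ge4\eta_1,\qquad U_2\le2\prem+8\eta_1.
\]
Checking the two labels at $x_1$ shows that
$P_1(x,y)^2\le(1+\eps^2)P_0(x,y)P_2(x,y)$ for all $(x,y)$. The Cauchy--Schwarz
inequality then gives $U_1^2\le(1+\eps^2)^nU_0U_2\le2U_0U_2$. Hence
$16\eta_1^2\le8\prem^2+32\prem\eta_1$, which forces
\begin{equation}
\prem\ge\eta_1/3=\alpha/(12\sqrt n).
\label{eq:calib}
\end{equation}
This step used coverage only for $Q=P$.

\paragraph{Step 2: two priors.}
Now let $\eps=\rho\sqrt a$, where $a>0$ is at most a small constant and is chosen
later. Put $h=H/(2G)\le1/2$. We draw unnormalized masses $\bar p$ and $\bar q$,
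with $\bar p_G=\bar q_G=1$. Independently, each group $g<G$ is \emph{heavy} with
probability $h$ and \emph{light} otherwise.
\begin{itemize}
\item A heavy group has $\bar p_g=\bar q_g=1/m$ and $\mu_g=\alpha$.
\item Under prior $0$, a light group has $\bar p_g=\bar q_g=\eps/G$ and
$\mu_g=\alpha$.
\item Under prior $1$, a light group draws a fair sign $\sigma_g$ and has
$\bar p_g=\eps/G$, $\bar q_g=(1+\sigma_g)\eps/G$, and $\mu_g=(1+\sigma_g)\alpha$.
\end{itemize}
Let $W=\sum_g\bar p_g$ and $W'=\sum_g\bar q_g$. Normalizing gives a mixture pair of
standard laws $(P,Q)$. We have $W,W'\ge1$ and $|W-W'|\le\eps\le1/2$, so
$q_g\le3p_g$. Also $\E W\le2$ and $\Var W\le Gh/m^2\le1$, so $\E W^2\le5$.

Observe $\operatorname{Poisson}(4mW)$ labeled records from $P$ and, independently,
$\operatorname{Poisson}(4mW')$ inputs from $Q_X$. If there are at least $2m$ of
each, run the method on initial segments of the required lengths, deleting the
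labels from the source ratio sample. Otherwise set $\hat f\equiv0$. Given the
parameters, Chebyshev's inequality shows that the method is run with probability at
least $1/4$. When it is run, its samples have the correct law. Write $\E_i$ and
$\Prob_i$ for the joint law of parameters and observations under prior $i$.

Put $\bar u=Wu_P(\hat f)\in[0,W]$ and $\bar\eta=W'\eta(Q)$. Under prior $0$ we have
$Q=P$ and $\eta(P)=0$, so \eqref{eq:nullcost} gives
\begin{equation}
\E_0\bar u\le4\prem.
\label{eq:u0}
\end{equation}
Under prior $1$ we have $\bar q\le2\bar p$. Lemma~\ref{lem:gadget}, applied to $Q$,
then shows that for every rule $f$,
\begin{equation}
\err_Q(f)\le\alpha\quad\Longrightarrow\quad
Wu_P(f)\ge\tfrac12W'u_Q(f)\ge2\bar\eta.
\label{eq:u1}
\end{equation}
Here $\bar\eta$ is $2\alpha\eps/G$ times the number of light groups with
$\sigma_g=1$. That number has mean $(G-1)(1-h)/2\ge G/8$. Thus
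\begin{equation}
0\le\bar\eta\le2\alpha\eps,\qquad \E_1\bar\eta\ge\alpha\eps/4,\qquad
\Prob_1\{\bar\eta\ge\alpha\eps/8\}\ge1/16,
\label{eq:eta}
\end{equation}
where the third bound follows from the first two.

\paragraph{Step 3: the likelihood ratio.}
For $g<G$, let $\omega_g=(i,j,k)$ count the source records with label $1$, the
source records with label $0$, and the target records in group $g$. Write
$|\omega|=i+j+k$. These triples are i.i.d.\ under each prior, and we call their law
$\Pi_0$ or $\Pi_1$. Given the triples, the remaining observations and the seed have
a law that does not depend on the parameters. The likelihood ratio of the
observations is therefore
\[
\LR=\prod_{g<G}\{1+\Lambda(\omega_g)\},\qquad \Lambda=\Pi_1/\Pi_0-1.
\]
Let $F_t$ be the product of Poisson laws with means $(t\alpha,t(1-\alpha),t)$, and
put $\lambda=4m\eps/G$. By \eqref{eq:rho},
\begin{equation}
\lambda^2/h=32m^2\eps^2/(GH)\le32a/\sqrt H,
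\label{eq:lambda}
\end{equation}
so $\lambda\le1$ for small $a$. We have $\Pi_0=(1-h)F_\lambda+hF_4$ and
$\Pi_1-\Pi_0=(1-h)F_\lambda\cdot(\phi-1)$, where, with $0^0=1$,
\[
\phi(\omega)=\frac12\sum_{\sigma=\pm1}(1+\sigma)^{i+k}
\Bigl(1-\frac{\sigma\alpha}{1-\alpha}\Bigr)^{j}e^{-\sigma\lambda}.
\]
Direct evaluation gives
\[
|\phi(\omega)-1|\le
\begin{cases}
\cosh\lambda-1\le\lambda^2,&|\omega|=0,\\
e^\lambda-1\le2\lambda,&|\omega|=1,\\
2^{|\omega|}e^\lambda,&|\omega|\ge2.
\end{cases}
\]
Moreover, $F_\lambda(\omega)/F_4(\omega)=e^{8-2\lambda}(\lambda/4)^{|\omega|}$.
Hence $|\Lambda(0)|\le\lambda^2$, and
$|\Pi_1(\omega)-\Pi_0(\omega)|\le e^8\lambda^2F_4(\omega)$ for $\omega\ne0$. Since
$\Pi_0\ge hF_4$, we obtain $\|\Lambda\|_\infty\le e^8\lambda^2/h$ and
$\E_0\Lambda^2\le2e^{16}\lambda^4/h$. Using \eqref{eq:lambda} and $Gh=H/2$, we find
an absolute constant $C_0$ such that
\begin{equation}
\E_0\Lambda=0,\qquad \|\Lambda\|_\infty\le C_0a/\sqrt H,\qquad
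G\,\E_0\Lambda^2\le C_0a^2.
\label{eq:Lambda}
\end{equation}
We take $a$ small enough that $\|\Lambda\|_\infty\le1/2$.

\paragraph{Step 4: changing measure.}
The quantity $\bar u$ depends on the unobserved masses, so $\LR$ alone does not
compare its expectations. For $g<G$, let
$\Pi_i'(\omega)=\E_i[\bar p_g\ind\{\omega_g=\omega\}]$. The two priors differ only on
light groups, so $\Pi_1'-\Pi_0'=(\eps/G)\Lambda\Pi_0$. Also
$\Pi_0'\ge(\eps/G)\Pi_0$, because $\eps/G\le1/m$. Consequently
\[
\Pi_1'\le\tfrac32\Pi_0'\le3(1+\Lambda)\Pi_0'.
\]
By independence across groups, $\E_1[\bar p_g\psi]\le3\,\E_0[\bar p_g\psi\LR]$ for
every nonnegative function $\psi$ of the observations and the seed. The same holds
for $g=G$, since $\bar p_G$ is constant. Now
$\bar u=\sum_{g<G}\bar p_g\hat f(x_g,1)+4\alpha\hat f(z_2,1)$. Summing over its
terms and using \eqref{eq:u0}, we get
\begin{equation}
\E_1[\bar u\,\ind\{\LR\le B\}]\le3B\,\E_0\bar u\le12B\prem
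\qquad\text{for every }B>0.
\label{eq:transfer}
\end{equation}

\paragraph{Step 5: valid methods.}
If $H<L$, the claim follows from \eqref{eq:smallH} and \eqref{eq:calib}. Suppose
that $H\ge L$. Take $\eps=c\rho L^{-1/4}$ for a small constant $c$, so that
$a=c^2/\sqrt L$. Put
\[
\ell=4\log(1/\eps)\le4L\{2+\log(1/c)\}.
\]
By \eqref{eq:Lambda}, for small $c$ we have $\ell\ge1$,
$\ell\|\Lambda\|_\infty\le1$, and $\ell G\,\E_0\Lambda^2\le1$. Since
$e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E_0\LR^\ell\le(\E_0e^{\ell\Lambda})^{G-1}\le\exp(\ell^2G\,\E_0\Lambda^2)\le e^\ell.
\]
Therefore
\[
\Prob_1\{\LR>e^2\}=\E_0[\LR\ind\{\LR>e^2\}]
\le e^{-2(\ell-1)}\E_0\LR^\ell\le e^2\eps^4.
\]
By Cauchy--Schwarz and $\bar u\le W$, this event contributes at most
$\sqrt5\,e\,\eps^2$ to $\E_1\bar u$.

On the other hand, apply \eqref{eq:u1} to the average of $\hat f$ given the
parameters and given that the method is run. With \eqref{eq:eta}, this yields
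$\E_1\bar u\ge\frac14\cdot2\,\E_1\bar\eta\ge\alpha\eps/8$. Equation
\eqref{eq:transfer} with $B=e^2$ now gives
\[
\alpha\eps/8\le12e^2\prem+\sqrt5\,e\,\eps^2.
\]
For $c$ small in terms of $\alpha$, we conclude that
$\prem\gtrsim\rho L^{-1/4}$.

\paragraph{Step 6: tail-valid methods.}
Take $\eps=c\rho$. For small $c$, \eqref{eq:Lambda} gives $\E_0\LR^2\le2$, so
$\Prob_1\{\LR>512\}\le1/256$. Given the parameters, the method is run and has error
at most $\alpha$ with probability at least $(1-\delta)/4\ge1/8$. By \eqref{eq:u1}
and \eqref{eq:eta}, $\Prob_1\{\bar u\ge\alpha\eps/4\}\ge1/128$. Hence
\[
\E_1[\bar u\,\ind\{\LR\le512\}]\ge\alpha\eps/1024,
\]
and \eqref{eq:transfer} gives $\prem\gtrsim\rho$. Together with \eqref{eq:calib},
Steps 5 and 6 prove the two lower bounds.\qed

\subsection{Proof of Theorem~\ref{thm:sets}}

\paragraph{Upper bounds.}
Suppose that $\calC$ has confidence $1-\delta$ and that every $(p,q)\in\calC$
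satisfies $\TV(p,q)\le\hat t$, for some $\hat t=\hat t(D)$. Use \eqref{eq:pi3} with
$\hat x=\hat t+3/\sqrt n$. The method is valid by Appendix~\ref{app:upper}. The rule
$f_0$ is independent of $D$ and satisfies $\err_Q(f_0)\le\err_P(f_0)+\TV(p,q)$.
Whenever $(p,q)\in\calC$, Equation~\eqref{eq:base} therefore gives
\[
\E[\err_Q(\hat f)\mid D]\le(1-\pi_3)(\alpha+\hat x)\le\alpha.
\]
So this is a confidence-set method. Its premium is
$\lesssim n^{-1/2}+\rho+\sup_P\E\min(1,\hat t)$, with the expectation under $Q=P$.
Since $\rho$ is at most a constant times each claimed upper bound, it remains to
choose $\calC$.

For a general confidence set, take $\calC=\{(p,q):\TV(p,q)\le\hat t\}$ with
\[
\hat t=\frac1m\sqrt{(G+m)\bigl(2J_++12\sqrt H/\delta\bigr)},
\]
and set $\hat t=1$ whenever the method uses its fallback $\hat f\equiv1$. By
\eqref{eq:J} and Chebyshev's inequality, with probability at least $1-\delta$,
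\[
\E J\le J+\sqrt{(4H+8\E J)/\delta}\le J+2\sqrt{H/\delta}+\tfrac12\E J+4/\delta.
\]
On this event \eqref{eq:J} gives $\TV(p,q)\le\hat t$. If $Q=P$, then
$\E J_+\le2\sqrt H$, so the displayed $\hat t$ has mean
$\lesssim H^{1/4}\sqrt{G+m}/m$. This is of order $G^{1/4}/\sqrt m$ for $G\le m$.
For $G>m$, its minimum with one is of order $\rho$.

For a box, let $\hat p$ and $\hat q$ be the empirical masses in the full ratio
samples, and put $\nu^2=\log(4G/\delta)/m$. Define $\calC_g$ by
\[
|\sqrt{p_g}-\sqrt{\hat p_g}|\le\nu,\qquad|\sqrt{q_g}-\sqrt{\hat q_g}|\le\nu.
\]
The relative entropy between Bernoulli laws with means $x$ and $y$ is at least
$(\sqrt x-\sqrt y)^2$. By Chernoff's bound, each of the $2G$ constraints fails with
probability at most $2e^{-m\nu^2}=\delta/(2G)$. The first constraint implies
$|p_g-\hat p_g|\le2\nu\sqrt{\hat p_g}+\nu^2$, and likewise for $q$. We may thus take
$\hat t=\TV(\hat p,\hat q)+2\nu\sqrt G+G\nu^2$. If $Q=P$, then
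$\E\TV(\hat p,\hat q)\le\sqrt{G/m}$, and the upper bound in \eqref{eq:box} follows.

\paragraph{A common reduction for the lower bounds.}
We use the inputs and score of Appendix~\ref{app:lower}. Let
$d=\lfloor(G-1)/2\rfloor$. We may assume that $d$ exceeds a large absolute
constant, because \eqref{eq:calib} covers bounded $G$. Give group $G$ source and
target mass $1/2$, and arrange $2d$ other groups in pairs $(j,+)$, $(j,-)$. A
leftover group has mass zero. For $\eps\le1/2$, $\sigma\in\{-1,0,1\}^d$, and
$\xi\in\{-1,1\}^d$, put
\[
p_{j,\pm}=\frac1{4d},\qquad q^\sigma_{j,\pm}=\frac{1\pm\eps\sigma_j}{4d},\qquad
\mu_{j,\pm}=\alpha(1\pm\xi_j).
\]
This defines mixture pairs $(P_\xi,Q_{\sigma,\xi})$ of standard laws, with
$\eta(P_\xi)=0$ and $\eta(Q_{\sigma,\xi})=\alpha\eps\langle\sigma,\xi\rangle/(2d)$.
The law of $D$ depends on $\sigma$ but not on $\xi$. From now on $\E_0$ and
$\Prob_0$ refer to $\sigma=0$, and $\LR_\sigma$ is the likelihood ratio of $D$
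against that law. Then
\begin{equation}
\E_0[\LR_\sigma\LR_{\sigma'}]
=\Bigl(1+\frac{\eps^2\langle\sigma,\sigma'\rangle}{2d}\Bigr)^m
\le\exp\Bigl(\frac{m\eps^2\langle\sigma,\sigma'\rangle}{2d}\Bigr).
\label{eq:cross}
\end{equation}

Fix a confidence-set method with premium $\prem$, and let
$\Sigma=\{\sigma:(p,q^\sigma)\in\calC\}$. Given $D$ and $\xi$, let $\bar f$ be the
average of $\hat f$ over calibration samples from $P_\xi$. This rule does not depend
on $\sigma$. By \eqref{eq:csmethod}, it has error at most $\alpha$ under
$Q_{\sigma,\xi}$ for every $\sigma\in\Sigma$. Lemma~\ref{lem:gadget} and
$q^\sigma\le2p$ give $u_{P_\xi}(\bar f)\ge\alpha\eps\langle\sigma,\xi\rangle/d$.
By \eqref{eq:nullcost}, for every $\xi$,
\begin{equation}
2\prem\ge\frac{\alpha\eps}{d}\,\E_0\max_{\sigma\in\Sigma}\langle\sigma,\xi\rangle_+,
\label{eq:width}
\end{equation}
where an empty maximum is zero.

For a prior on $\sigma$, let $\bar\Prob$ be the joint law of $(\sigma,D)$, and let
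$\bar\LR$ be the prior mean of $\LR_\sigma$. We will use
$\bar\Prob\{\sigma\in\Sigma\}\ge1/2$, together with the Cauchy--Schwarz bound
\begin{equation}
\Prob_0(E)\ge\bar\Prob(E)^2/\E_0\bar\LR^2
\qquad\text{for events $E$ determined by $D$}.
\label{eq:second}
\end{equation}

\paragraph{General confidence sets.}
Take $\eps=\min\{1/2,d^{1/4}/\sqrt m\}$ and the uniform prior on $\{-1,1\}^d$. By
\eqref{eq:cross},
\[
\E_0\LR_\sigma^2\le e^{\sqrt d/2},\qquad
\E_0\bar\LR^2\le\exp\{m^2\eps^4/(8d)\}\le2.
\]
Let $\Sigma'=\Sigma\cap\{-1,1\}^d$, and let $E$ be the event
$|\Sigma'|\ge2^de^{-d/8}$. Apply Cauchy--Schwarz over $D\sim\Prob_0$ and an
independent uniform $\sigma$. For $d\ge64$ it gives
\[
\bar\Prob(\{\sigma\in\Sigma'\}\cap E^c)
=\E_\sigma\E_0[\LR_\sigma\ind\{\sigma\in\Sigma'\}\ind_{E^c}]
\le e^{\sqrt d/4-d/16}\le\tfrac14.
\]
Hence $\bar\Prob(E)\ge1/4$, and $\Prob_0(E)\ge1/32$ by \eqref{eq:second}.

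Fix $D\in E$. Let $\bar d$ be the mean Hamming distance from a uniform $\xi$ to
$\Sigma'$. McDiarmid's inequality bounds the probability that this distance is zero
by $e^{-2\bar d^2/d}$. That probability is at least $e^{-d/8}$, so $\bar d\le d/4$.
Therefore
\[
\E_\xi\max_{\sigma\in\Sigma'}\langle\sigma,\xi\rangle=d-2\bar d\ge d/2.
\]
Averaging \eqref{eq:width} over $\xi$ gives $\prem\ge\alpha\eps/128$. With
\eqref{eq:calib}, this proves the lower bound in \eqref{eq:set}.

\paragraph{Boxes.}
Take $\eps=\min\{1/2,\sqrt{cd\log d/m}\}$, where $c\le1$ is a small absolute
constant. Let the $\sigma_j$ be independent, taking each value $\pm1$ with
probability $\beta/2$ and the value $0$ otherwise, where $\beta=d^{-3/4}$. By
\eqref{eq:cross},
\[
\E_0\bar\LR^2\le\bigl(1+\beta^2e^{m\eps^2/(2d)}\bigr)^d\le(1+1/d)^d\le e.
\]
Let $E$ now be the event that $\Sigma$ has posterior probability at least $1/4$.
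This posterior probability has mean at least $1/2$ under $\bar\Prob$. Thus
$\bar\Prob(E)\ge1/3$, and \eqref{eq:second} gives $\Prob_0(E)\ge1/(9e)>1/25$.

Let $k_{j,\pm}$ be the target counts in pair $j$. The likelihood ratio is the
product over $j$ of
\[
\LR_{j,\sigma_j}=(1+\eps\sigma_j)^{k_{j,+}}(1-\eps\sigma_j)^{k_{j,-}},
\]
so the posterior is a product law. Call $j$ \emph{typical} if
$|\log\LR_{j,\pm1}|\le\frac1{16}\log d$ for both signs. We have
\[
\log\LR_{j,\pm1}=\tfrac12(k_{j,+}+k_{j,-})\log(1-\eps^2)
\pm(k_{j,+}-k_{j,-})\operatorname{artanh}\eps.
\]
Under $\Prob_0$, both $k_{j,+}+k_{j,-}$ and $(k_{j,+}-k_{j,-})^2$ have mean
$m/(2d)$. Hence
\[
\E_0|\log\LR_{j,\pm1}|\le\frac{m\eps^2}{2d}+2\eps\sqrt{\frac m{2d}}
\le2\sqrt c\,\log d.
\]
By Markov's inequality, each $j$ is atypical with probability at most $64\sqrt c$.
A second application shows that more than $d/8$ indices are atypical with
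probability at most $512\sqrt c$, which is at most $1/50$ for small $c$. So, with
$\Prob_0$-probability at least $1/50$, the event $E$ holds and at least $7d/8$
indices are typical.

On this event $\Sigma$ is nonempty. Because $\calC$ is a box, $\Sigma$ is a product
$\prod_j\Sigma_j$. At a typical $j$, the posterior probability of $\sigma_j=1$ is at
least $\frac\beta2d^{-1/8}=\frac12d^{-7/8}$. If $k$ typical indices have
$1\notin\Sigma_j$, then the posterior probability of $\Sigma$ is at most
$\exp(-kd^{-7/8}/2)$. Thus $k\le2d^{7/8}\log4\le d/8$ for large $d$. Some
$\sigma\in\Sigma$ therefore has at least $3d/4$ coordinates equal to $1$, and so
$\sum_j\sigma_j\ge d/2$. Equation~\eqref{eq:width} with $\xi=(1,\dots,1)$ gives
$\prem\ge\alpha\eps/200$. With \eqref{eq:calib}, this proves the lower bound in
\eqref{eq:box}.\qed

\subsection{Proof of Corollary~\ref{cor:coarse}}

\begin{proof}
Let $n_0=\lfloor\gamma n/3\rfloor$ and $m_0=\lfloor\gamma m/3\rfloor$. If $n_0<2$,
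return $\hat f\equiv1$. Otherwise, for each of the first $n_0$ target inputs, select
the next unused calibration record in the same cell of $A_0$. For each of the next
$m_0$ target inputs, do the same in the source ratio sample. With unlimited source
samples, the selected records are i.i.d.\ from
\[
P'=\sum_jQ(A_0=j)\,P(\cdot\mid A_0=j)
\]
or its input marginal. They are independent of the following $m_0$ target inputs.
Run the method of Section~\ref{sec:method} on these three samples. If a source
sample runs out, return $\hat f\equiv1$, which cannot increase the error.

Since $A$ refines $A_0$, the pair $(P',\widetilde Q)$ is a mixture pair for $A$.
The target sample is again used only through its group labels, so the coverage
bound follows as in Appendix~\ref{app:upper}.

Under the hypotheses of the size bound, $P'=Q$ and there are at most $1/\gamma$
coarse cells. Running out requires some cell to have fewer than $n_0$ calibration
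records or fewer than $m_0$ ratio records. By Chebyshev's inequality this has
probability $O(1/(\gamma^2n))$. Theorem~\ref{thm:main} then bounds the excess size
at sample sizes $(n_0,m_0)$. Passing from $(n,m)$ to $(n_0,m_0)$ changes each of
$n^{-1/2}$, $\rho$, and $L$ by a factor bounded in terms of $\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}

\begin{proof}
Discard the groups with $p_g=q_g=0$. Put
\[
\lambda_g=\frac{m(p_g+q_g)}2,\qquad\theta_g=\frac{q_g-p_g}{q_g+p_g}.
\]
Then $\sum_g\lambda_g=m$ and $q_g-p_g=2\lambda_g\theta_g/m$. The count $K_g$ is
$\operatorname{Poisson}(\lambda_g)$. Given $K_g$, the difference $M_g-N_g$ is a sum
of $K_g$ independent signs with mean $\theta_g$.

\emph{Means.} Conditioning on $K_g$ gives
$\E[J_g\mid K_g]=\theta_g^2K_g\ind\{K_g\ge2\}$, and
\[
\E w_g=1+2(1-e^{-\lambda_g})\theta_g,\qquad
\E J_g=\lambda_g(1-e^{-\lambda_g})\theta_g^2,\qquad
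\E T_g=\tfrac12\lambda_g^2e^{-\lambda_g}\theta_g^2.
\]
These formulas show that $\E T_g\ge0$ and give the claims for $Q=P$. Also
\[
\sum_g\E T_g^2\le\sum_g\Prob\{K_g\ge2\}\le\min(G,m/2)\le H.
\]
The identity $2p_g\theta_g=(q_g-p_g)(1-\theta_g)$ yields
\[
q_g-p_g\E w_g=\frac2m\bigl(\lambda_ge^{-\lambda_g}\theta_g+\E J_g\bigr).
\]
Let $e_g\in[0,1]$ be the error of $f_0$ within group $g$. Multiply the last display
by $e_g$ and sum over $g$. This gives
\[
\err_Q(f_0)-\alpha\le\E Z+\frac2m\sum_g\lambda_ge^{-\lambda_g}|\theta_g|.
\]
By Cauchy--Schwarz, the last sum is at most $\sqrt{2G\Delta}$. This proves the first
part of \eqref{eq:decomp}. Next, $\TV(p,q)=m^{-1}\sum_g\lambda_g|\theta_g|$.
Cauchy--Schwarz and $\lambda/(1-e^{-\lambda})\le1+\lambda$ give the first part of
\eqref{eq:J}.

\emph{Variances.} We use the Poisson Poincar\'e inequality
\citep[Chapter~18]{last2017}. It states that if $N$ and $M$ are independent Poisson
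variables and $F(N,M)$ is square integrable, then
\[
\Var F(N,M)\le\E N\cdot\E\{F(N+1,M)-F(N,M)\}^2+\E M\cdot\E\{F(N,M+1)-F(N,M)\}^2.
\]
Given $K_g=k\ge2$, the statistic $J_g$ is $2/(k-1)$ times the sum of all pairwise
products of the $k$ signs. Therefore
\[
\Var(J_g\mid K_g=k)=\frac{2k}{k-1}(1-\theta_g^4)
+\frac{4k(k-2)}{k-1}(\theta_g^2-\theta_g^4)\le4+4k\theta_g^2.
\]
The increments of $k\ind\{k\ge2\}$ are at most $2$ and vanish at $k=0$. The
Poincar\'e inequality thus gives
$\Var\E[J_g\mid K_g]\le4\theta_g^4\lambda_g(1-e^{-\lambda_g})\le4\E J_g$. Hence
$\Var J_g\le4\Prob\{K_g\ge2\}+8\E J_g$, and summing proves the second part of
\eqref{eq:J}. Since $\E J\le m$, we also have $\Var(2J/m)\le48/m$.

Adding one record changes $w_g$ by at most $4/(K_g+1)$. Moreover,
\[
\E(K_g+1)^{-2}\le2\,\E\{(K_g+1)(K_g+2)\}^{-1}\le2/\lambda_g^2.
\]
Thus $\Var w_g\le32/\lambda_g$. Given the counts, the average in \eqref{eq:Z} has
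variance at most $9/|I|\le18/n$, because $|w_g|\le3$. Its conditional mean is
$\sum_gp_ge_gw_g$, which has variance at most $\sum_g32p_g^2/\lambda_g\le64/m$.
Since $n\le m$,
\[
\sqrt{\Var Z}\le\sqrt{82/n}+\sqrt{48/n}\le16/\sqrt n.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bet}}

\begin{proof}
Write $\mathcal E=\prod_g(1+bT_g)$ and $\ell=\log(1/s)$.

Suppose first that $b\Delta\le\ell/2$. Independence and $\E T_g\ge0$ give
\[
1+b\Delta\le\E\mathcal E\le e^{b\Delta},\qquad
\E\mathcal E^2\le(\E\mathcal E)^2e^{b^2H}.
\]
In particular, $s\,\E\mathcal E\,e^{b^2H}\le e^{-\ell+\ell/2+\ell/8}\le1$. Since
$\min(1,y)\ge y-y^2/4$,
\[
\E\min(1,s\mathcal E)\ge\tfrac34s\,\E\mathcal E\ge\tfrac34s(1+b\Delta)
\ge s\sqrt{b\Delta}.
\]

Suppose now that $b\Delta>\ell/2$, so that $b^2H\le b\Delta/4$. For $|y|\le1/2$ we
have $\log(1+y)\ge y-y^2$ and $|\log(1+y)|\le2|y|$. Hence
$\E\log\mathcal E\ge\frac34b\Delta$ and $\Var\log\mathcal E\le4b^2H\le b\Delta$.
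Chebyshev's inequality gives
\[
\Prob\{\log\mathcal E<b\Delta/2\}\le\frac{16}{b\Delta}\le\frac{32}{\ell}\le\alpha.
\]
Outside this event, $\mathcal E\ge e^{b\Delta/2}\ge\sqrt{b\Delta}$, which proves the
claim.
\end{proof}

\end{document}
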